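# AN OPTIMALITY PRINCIPLE FOR THE FOURIER BASIS UNDER EVEN CONVEX LOSSES AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Given a class of smooth periodic functions, the problem considered is to choose $2n-1$ basis functions so that the worst approximation error is least. The functions have the form $Kh$, where $K$ is convolution with an even Pólya frequency kernel, repeated integration, or a product of the two. The loss and the constraint on $h$ are integrals of arbitrary even convex functions. This paper proves that any inequality between these two integrals which holds for odd $h$ with $h(x+\pi/n)=-h(x)$ holds, with the same constant, for the error of trigonometric approximation of every $Kh$. One polynomial of degree less than $n$ serves for all losses and constraints at once. It is then shown that the Fourier functions span an optimal subspace for $L_q$ loss under an $L_p$ constraint ($1\le q\le p<\infty$, $p>1$), and for every finite even convex loss under a uniform constraint. For $q=2\le p$, this gives the exact minimax risk, for all sufficiently large samples, among truncated orthogonal-series density estimators whose first term is constant.

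## 1. Introduction

**A. Background.** The bias of an orthogonal-series estimator is the distance from the unknown density to the span of the retained terms. Anderson and de Figueiredo [2] reduce it by transforming the data before expanding in a Fourier series. In their Section 3.D they ask whether the Fourier series is the right one to use. They answer by quoting an $n$-width statement: for functions with a uniformly bounded derivative of given order, the Fourier functions minimize the maximum integrated squared bias. They leave open whether this survives the requirement that a density be nonnegative.

The quoted statement needs periodicity. It also measures smoothness in one norm and error in another, and this puts it outside the classical results. For an $L_p$ constraint and an $L_q$ loss, Kolmogorov [8] treated $p=q=2$. The exact error of trigonometric approximation for $p=q=\infty$ is due to Favard [7], Akhiezer and Krein (see [1]), and for $q=1$ to Nikolsky and Taikov [14]. Korneichuk [9] gives an account of these results and their rearrangement forms.

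Pinkus [12, 13] developed the width theory for variation diminishing kernels, including optimal spline spaces of even dimension for $p=\infty$; see also Fang and Li [6]. Buslaev and Tikhomirov [5] expressed widths of Sobolev classes, for $q\le p$, through nonlinear eigenvalues. For the classes considered here, the published proofs known to us that trigonometric polynomials are optimal require $p=q=2$, $p=q=\infty$, or $L_1$ loss.

The present paper gives a principle which depends neither on these special norms nor on homogeneity. The worst case for trigonometric approximation is always a function which changes sign when shifted by $\pi/n$.

**B. Summary of results.** In Section 2 we rearrange a function without low frequencies into a family of waves of one fixed period. In Section 3 we bound a convex functional of high differential order from below by one of first order. Section 4 combines these into the main result, Theorem (4.A.2), which covers all the operators (1.C.2) and all even convex losses and constraints. Optimality among subspaces follows under Conditions (4.C.1). Section 5 treats density estimation, with the nonnegativity constraint included.

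Section 2 is in the tradition of Korneichuk's rearrangements [9], and uses an averaging device like that in Crofton's formula. Section 3 is an integral counterpart of Kolmogorov's comparison theorem [6, 9]. It uses the fields of extremals of Weierstrass and Hilbert, and planar projections like those of Mallet-Paret and Smith [11]. The lower bound in Section 4.C follows the iteration method of [5].

**C. Notation and conventions.**

(1) Functions are real and, unless otherwise stated, have period $2\pi$. The mean over a period is $\operatorname{av}[f]$, and $\|f\|_p^p=\operatorname{av}|f|^p$. We write $D=d/dx$. For $n\ge1$, $T_{n-1}$ is the space of trigonometric polynomials of degree less than $n$.

(2) The operator $K$, different from the identity, is given by $Ke^{ikx}=\mu_ke^{ikx}$, where
$$\mu_k=(ik)^{-s}e^{-bk^2}\prod_j(1+\alpha_j^2k^2)^{-1}.$$
Here $s\ge0$ is an integer, $b\ge0$, and the $\alpha_j$ are real with $\sum\alpha_j^2<\infty$. If $s\ge1$ we put $\mu_0=0$. Thus $K$ has a bounded kernel, $\mu_k=O(1/|k|)$, and $K^*=(-1)^sK$. Examples are $D^{-s}$, the Gaussian weights, the weights $(1+\alpha^2k^2)^{-1}$ of [2], and the weights $1/\cosh\beta k$, which describe functions analytic in a strip.

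(3) If $s=0$, then $W_p=\{Kh:\|h\|_p\le1\}$. If $s\ge1$, then
$$W_p=\{Kh+c:\ \|h\|_p\le1,\ \operatorname{av}h=0,\ c\in\mathbb R\}.$$

(4) A *Young function* is an even, convex, lower semicontinuous $\Phi:\mathbb R\to[0,\infty]$ with $\Phi(0)=0$. Its convex conjugate is $\Phi^*$. Its envelope
$$\Phi_\varepsilon(u)=\min_v\{\Phi(v)+(u-v)^2/2\varepsilon\}$$
is a Young function with Lipschitz derivative, and increases to $\Phi$ as $\varepsilon\downarrow0$.

(5) An *$n$-wave* is a bounded function which, after a translation, satisfies $h(-x)=h(x+\pi/n)=-h(x)$. Every $n$-wave is orthogonal to $T_{n-1}$. Applying $K$, or a locally bounded odd function, to an $n$-wave gives an $n$-wave. A *wave* is a 1-wave.

(6) For plane vectors, $z\wedge w=z_1w_2-z_2w_1$.

## 2. Rearrangement into waves

**A. Preliminary considerations.** In this section and the next we stretch the variable by the factor $n$. Let $f\not\equiv0$ be a trigonometric polynomial of period $2\pi n$ with no frequency in $(-1,1)$. We use the Sturm–Hurwitz theorem: a continuous function of period $2\pi n$ with no frequency in $(-1,1)$ has at least $2n$ zeros in a period.

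For a noncritical level $y>0$, list the values of $1/|f'(x)|$ at the points of one period where $|f(x)|=y$:
$$\delta_1(y)\le\delta_2(y)\le\cdots\le\delta_{J(y)}(y).$$
Put $\delta_0=0$, and $\delta_i(y)=\infty$ for $i>J(y)$. Define
$$\tau_i(y)=\int_0^y\delta_i,\qquad \nu(y)=\operatorname{meas}\{x\in[0,2\pi n):|f(x)|>y\}=\int_y^\infty\sum_{i\le J}\delta_i. \tag{1}$$
Thus $\tau_i(y)$ is the time needed to reach height $y$ by using the $i$th fastest crossing at every level.

**(2) LEMMA.** *For $0<y<\max|f|$,*
$$\nu(y)\le\sum_{i\ge1}\bigl(\pi/2-\tau_i(y)\bigr)_+ .$$

PROOF. Let $I$ be the number of $i\ge1$ with $\tau_i(y)<\pi/2$. Choose $t\in(0,\infty]$ so that $\delta=\min(\delta_{I+1},\delta_I+t)$ has integral $\pi/2$ over $(0,y)$. Let $\vartheta$ be the odd function on $[-y,y]$ with $\vartheta(u)=\int_0^u\delta$ for $u\ge0$. Its inverse extends from $[-\pi/2,\pi/2]$ to a continuous wave $g$.

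For every $\alpha$, the function $f(x)-g(x+\alpha)$ has at least $2n$ zeros. With $\phi=\vartheta\circ f$, a point $x$ is a zero exactly when $|f(x)|\le y$ and
$$\alpha\equiv\phi(x)-x\quad\text{or}\quad\alpha\equiv\pi-\phi(x)-x\pmod{2\pi}.$$
Since $f$ is piecewise monotone, $\phi$ is absolutely continuous. Integrating the number of zeros over $\alpha\in[0,2\pi)$ by the area formula gives
$$4\pi n\le\int_{|f|\le y}\bigl(|\phi'-1|+|\phi'+1|\bigr)=2\bigl(2\pi n-\nu(y)\bigr)+2\int_{|f|\le y}(|\phi'|-1)_+ .$$
Taking $|f|$ as the variable of integration, we obtain
$$\nu(y)\le\int_0^y\sum_{i\le J}(\delta-\delta_i)_+=\sum_{i=1}^I\bigl(\pi/2-\tau_i(y)\bigr).\qquad\square$$

**B. Construction of the rearrangement.**

**(1) DEFINITION.** Let $\gamma\ge0$ be bounded and measurable on $(0,\infty)$. The *wave with speed $\gamma$* is
$$g(\theta)=\sup\Bigl\{y\ge0:\int_0^y\frac{dt}{\gamma(t)}\le\theta\Bigr\},\qquad0\le\theta\le\pi/2,$$
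extended by $g(\pi-\theta)=g(\theta)=-g(-\theta)$. It is Lipschitz with constant $\sup\gamma$.

**(2) THEOREM.** *There are uniformly bounded speeds $\gamma_m$, $0<m<4n$, nonincreasing in $m$, whose waves $g_m$ have the following property. If $L(u,v)$ is continuous and even in each variable, and $L(u,v)\ge L(u,0)$, then*
$$\frac1{4n}\int_0^{4n}\operatorname{av}L(g_m,g_m')\,dm\le\operatorname{av}L(f,f').$$
*Equality holds if $L$ does not depend on $v$.*

PROOF. For real $m>0$, put $\delta_m=\delta_{\lceil m\rceil}$, $\tau_m=\tau_{\lceil m\rceil}$, and
$$B(m,y)=\int_0^m\bigl(\pi/2-\tau_{m'}(y)\bigr)_+\,dm'.$$
Suppose $B(m,y)<\nu(y)$. Lemma (2.A.2) gives $B(m,y)<B(\infty,y)$, so $\tau_m(y)<\pi/2$. In particular $m\le J$ almost everywhere on $(0,y)$. For $y'<y$ it follows that
$$B(m,y')-B(m,y)=\int_{y'}^y\int_0^m\delta_{m'}(t)\,dm'\,dt\le\nu(y')-\nu(y).$$
Hence $\{y>0:B(m,y)<\nu(y)\}$ is an interval from $0$ to some $Y_m$. Letting $y'\to0$ shows that it is empty unless $m<4n$. Clearly $Y_m$ is nonincreasing in $m$.

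Let $\gamma_m=1/\delta_m$ on $(0,Y_m)$, and $\gamma_m=0$ elsewhere. On $[0,\pi/2]$, the wave $g_m$ follows the inverse of $\tau_m$ up to height $Y_m$ and is then constant.

By Lemma (2.A.2), the set $\{m:B(m,y)<\nu(y)\}$ is an interval $(0,m(y))$ with $B(m(y),y)=\nu(y)$. So for almost every $y$,
$$\int_0^{4n}\operatorname{meas}\{\theta\in[0,\pi/2]:g_m(\theta)>y\}\,dm=B(m(y),y)=\nu(y).$$
This proves the equality statement. We may therefore subtract $L(u,0)$ and assume $L\ge0$, $L(u,0)=0$. Then
$$\int_0^{4n}\!\!\int_0^{\pi/2}L(g_m,g_m')\,d\theta\,dm=\int_0^{4n}\!\!\int_0^{Y_m}L(y,1/\delta_m)\,\delta_m\,dy\,dm\le\int_0^\infty\sum_{i\le J}L(y,1/\delta_i)\,\delta_i\,dy.$$
The last expression is $\int_0^{2\pi n}L(f,f')$. $\square$

## 3. Reduction to first order

The waves $g_m$ have corners, so Theorem (2.B.2) says nothing about higher derivatives. We shall pass from high order to first order by means of a two-parameter family of comparison functions.

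**A. Fields.** Call $w$ *antiperiodic* if $w(x+\pi)=-w(x)$. For real $a$, the operator $D+a$ is invertible on antiperiodic functions:
$$(D+a)^{-1}w(x)=\frac1{1+e^{-a\pi}}\int_{x-\pi}^xe^{-a(x-t)}w(t)\,dt. \tag{1}$$
A bounded antiperiodic curve $w:\mathbb R\to\mathbb R^2$ is *positive* if $w(x)\wedge w(y)>0$ for almost all pairs $x<y<x+\pi$. It is *strictly positive* if it is continuous and the inequality holds for all such pairs. A strictly positive curve never vanishes.

**(2) LEMMA.** *Let $z=(D+a)^{-1}w$.*

(2.1) *If $w$ is positive, then $z$ is strictly positive.*

(2.2) *If $w$ is strictly positive, then $z\wedge z'=z\wedge w>0$.*

(2.3) *If $w$ is strictly positive, and $dt$ in* (1) *is replaced by $dt+\lambda\sum_j\delta_{x_0+j\pi}(dt)$ with $\lambda\ge0$, then the resulting curve is positive.*

PROOF. For $x<y<x+\pi$, put $A=\int_{y-\pi}^xe^{at}w\,dt$ and $B=\int_x^ye^{at}w\,dt$. Then $A\wedge B>0$. Up to positive factors, $z(x)=A-e^{-a\pi}B$ and $z(y)=A+B$. This proves (2.1). The same calculation, for $x,y\notin x_0+\pi\mathbb Z$, proves (2.3). Statement (2.2) follows directly from (1). $\square$

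The proof shows that $z(x)\wedge z(y)$ and $z(x)\wedge w(x)$ are integrals of $w(t)\wedge w(t')$, $t<t'<t+\pi$, against nonnegative weights independent of $w$.

Write the points of the plane as $(c\sin\theta,c\cos\theta)$, and let $R_x$ be the rotation $\theta\mapsto\theta+x$. For a function $V=V(c,\theta)$ on the plane, $D$ will mean $\partial_\theta$. The *gradient curve* of $V$ at $\sigma\in\mathbb R^2$ is
$$x\mapsto\nabla_\sigma[V(R_x\sigma)].$$
If $\sigma$ has coordinates $(c,\theta)$ with $c>0$, this is a fixed rotation of $(c^{-1}\partial_\theta V,\partial_cV)(c,\theta+x)$. The rotation is the identity when $\theta=0$.

**(3) DEFINITION.** A *field* is a function $V\in C^4(\mathbb R^2)$ such that

(3.1) $V(c,-\theta)=V(c,\theta+\pi)=-V(c,\theta)$, and $\partial_\theta V(c,0)>0$ for $c>0$;

(3.2) its gradient curves lie in a set of strictly positive curves which is compact in the uniform norm.

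**(4) LEMMA.** *Let $v_m$, $0<m<4n$, be waves with uniformly bounded speeds $\gamma_m$, nonincreasing in $m$. Put $c_m=4n+2-m$. There are fields $V^\varepsilon$ such that, as $\varepsilon\to0$, $V^\varepsilon(c_m,\theta)\to v_m(\theta)$ boundedly for almost all $(m,\theta)$.*

PROOF. Let $C$ bound the speeds. Put $\Gamma(c_m,y)=\gamma_m(y)$, with $\Gamma=0$ for $c\le2$ and $\Gamma=C$ for $c\ge4n+2$. Take a smooth probability density $\eta$ compactly supported in $(0,1)$, and for $\varepsilon<1$ set
$$\gamma^\varepsilon(c,y)=\varepsilon c+\iint\Gamma(c+\varepsilon t,y+\varepsilon t')\,\eta(t)\eta(t')\,dt\,dt'.$$
This is smooth, and $\partial_c\gamma^\varepsilon>0$. Let $W(c,\cdot)$ be the wave with this speed.

For $c\le1$ we have $W=\varepsilon c\theta$ on $[0,\pi/2]$. Replace it there by $\varepsilon c\sin(\kappa\theta)/\kappa$, where $\kappa(c)$ is smooth and nonincreasing, equals $1$ near $c=0$, and equals $0$ near $c=1$. The speed becomes $(\varepsilon^2c^2-\kappa^2y^2)^{1/2}$, which still has positive derivative in $c$. Now $W$ is linear near the origin of the plane.

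Writing $\gamma$ for the speed in either case, we differentiate $\theta=\int_0^Wdy/\gamma$ and find
$$\frac{\partial_cW}{\partial_\theta W}=\int_0^W\frac{\partial_c\gamma}{\gamma^2}\,dy\qquad(0<\theta<\pi/2).$$
This ratio is positive and strictly increasing in $\theta$. By reflection in $\pi/2$, the argument of $(c^{-1}\partial_\theta W,\partial_cW)$ increases strictly within $(0,\pi)$ as $\theta$ runs through $(0,\pi)$. Thus the gradient curves of $W$ are positive.

Let $V^\varepsilon=(1-\varepsilon^2D^2)^{-2}W$. Every $\partial_c^jW$ is Lipschitz in $\theta$, and $W$ is linear near the origin, so $V^\varepsilon\in C^4$. Its gradient curves are strictly positive by (2.1).

For large $c$ we have $W=(\varepsilon c+C)\Delta(\theta)$, where $\Delta$ is the triangular wave. As $c\to\infty$, the gradient curves therefore approach those of $\varepsilon c(1-\varepsilon^2D^2)^{-2}\Delta$, which are strictly positive. This gives (3.2). The derivative $\partial_\theta V^\varepsilon(c,0)$ cannot vanish, because $\partial_cV^\varepsilon(c,0)=0$. It is positive for small $c$, and (3.1) follows.

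Finally, $\gamma^\varepsilon\to\Gamma$ almost everywhere. For almost every $m$, the inequalities of Fatou and Jensen give
$$\int_0^y\frac1{\gamma_m}\le\liminf_{\varepsilon\to0}\int_0^y\frac1{\gamma^\varepsilon(c_m,\cdot)},\qquad\int_0^y\frac1{\gamma^\varepsilon(c_m,\cdot)}\le\int_0^{y+\varepsilon}\frac1{\gamma_m}.$$
Hence $W(c_m,\theta)\to v_m(\theta)$. The waves $W(c_m,\cdot)$ are uniformly Lipschitz, so they differ from $V^\varepsilon(c_m,\cdot)$ by $O(\varepsilon)$. $\square$

**B. The comparison inequality.** We work under the following assumptions.

**(1) Conditions.**

(1.1) $P=(D+a_r)\cdots(D+a_1)$, where $r\ge1$ and the list of real numbers $a_j$ is unchanged, up to order, by negation.

(1.2) $\Psi$ is a smooth Young function with $0<\inf\Psi''\le\sup\Psi''<\infty$.

(1.3) $V_0$ is a field.

Define $C^4$ functions on the plane, antiperiodic in $\theta$, by
$$V_{j-1}=(a_j-D)V_j,\qquad V_r=\Psi'(U_r),\qquad U_j=(D+a_j)U_{j-1}\qquad(1\le j\le r). \tag{2}$$
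By (1.1), $U_0$ is odd in $\theta$, and $U_r(c,\cdot)=PU_0(c,\cdot)$ is a wave.

Let $z_j$ and $w_j$ be the gradient curves of $U_j$ and $V_j$ at a point $\sigma$. They satisfy the linear relations in (2). Also $z_r=Qw_r$, where $Q=1/\Psi''(U_r)$ has period $\pi$ and lies between positive constants. By Lemma (3.A.2), all these curves are strictly positive. Put
$$\omega_k=\sum_{j>k}z_{j-1}\wedge w_j.$$

**(3) LEMMA.** *For $0\le k<r$:*

(3.1) $z_k\wedge z_{k+1}$ *is bounded below by a positive constant, and $(U_k,U_{k+1})$ is a diffeomorphism of the plane;*

(3.2) $z_k(x)$ *is never a negative multiple of $w_k(x)$;*

(3.3) $\omega_k>0$.

*Moreover, for some $\kappa>0$,*

(3.4) $\partial_cU_0\ge\kappa\theta$ *and* $\partial_cV_0\ge0$ *for* $0\le\theta\le\pi/2$.

PROOF. By the remark after Lemma (3.A.2), $z_k\wedge z_{k+1}$ is at least $(\inf Q)^2$ times its value for $Q\equiv1$. That value is bounded below by (3.A.3.2). The $z_j$ are bounded, so the Jacobian matrix of $(U_k,U_{k+1})$ has a uniformly bounded inverse. Hadamard's global inverse function theorem gives (3.1).

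Write $z_k=GQG^*w_k$, where $G=\prod_{j>k}(D+a_j)^{-1}$. Fix $x_0$, and let $\delta=\sum_j(-1)^j\delta_{x_0+j\pi}$. Then
$$(GQG^*\delta)(x_0)=\int_0^\pi Q\,(G^*\delta)^2>0.$$
If $z_k(x_0)$ were a negative multiple of $w_k(x_0)$, the curve $GQG^*(w_k+\lambda w_k(x_0)\delta)$ would vanish at $x_0$ for some $\lambda>0$. But this curve is strictly positive by Lemma (3.A.2). This proves (3.2).

From (2),
$$(z_{j-1}\wedge w_j)'=z_j\wedge w_j-z_{j-1}\wedge w_{j-1}.$$
Hence $\omega_k'=-z_k\wedge w_k$. At a minimum of the periodic function $\omega_k$ we therefore have $z_k=\lambda w_k$, with $\lambda>0$ by (3.2). At that point
$$\omega_k=\omega_{k+1}+\lambda\,w_k\wedge w_{k+1}=\omega_{k+1}+\lambda\,w_{k+1}\wedge w_{k+1}'>\omega_{k+1}.$$
Since $\omega_r=0$, downward induction gives (3.3).

For (3.4), take $\sigma=(0,c)$. By (3.A.3.1), oddness and (3.2), both $w_0(0)$ and $z_0(0)$ point along the positive first axis. The second components of these curves, namely $\partial_cV_0$ and $\partial_cU_0$, are therefore positive on $(0,\pi)$. By (3.1), both $|z_0|$ and the derivative of $\arg z_0$ are bounded below, uniformly in $c$. As $\arg z_0$ runs from $0$ to $\pi$ on $[0,\pi]$, the bound on $\partial_cU_0$ follows. $\square$

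**(4) LEMMA.** *There is a $C^2$ function $L(u,v)$, even in each variable and convex in $v$, with $L(0,0)=0$, such that*

(4.1) $\operatorname{av}\Psi(Pf)\ge\operatorname{av}L(f,f')$ *for every $f\in C^{r+2}$ of period $2\pi n$, with equality for $f=U_0(c,\cdot)$;*

(4.2) $L_u-D(L_v)=V_0$ *along each curve $(U_0,DU_0)(c,\cdot)$.*

PROOF. For a $C^2$ loop $\sigma(x)$ of period $2\pi n$, define
$$A_k(\sigma)=\operatorname{av}\Bigl[\Psi(U_r)+\sum_{j>k}V_j\,z_{j-1}\cdot\sigma'\Bigr].$$
Here $U_j,V_j$ are evaluated at $R_x\sigma(x)$, and $z_j$ is the value at $x$ of the gradient curve at $\sigma(x)$. For fixed $\sigma$, (2) gives
$$\partial_x\sum_{j>k}V_jz_{j-1}=V_rz_r-V_kz_k.$$
For a family of loops, with a dot denoting the derivative in the parameter, integration by parts now yields
$$\dot A_k=\operatorname{av}\bigl[V_k\,z_k\cdot\dot\sigma+\omega_k\,\sigma'\wedge\dot\sigma\bigr]. \tag{5}$$

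Put $f_0=f$ and $f_j=(D+a_j)f_{j-1}$. Along any loop on which $U_k=f_k$, differentiation gives
$$z_k\cdot\sigma'=f_{k+1}-U_{k+1}. \tag{6}$$
By (3.1), for $0\le k<r$ there is a unique loop $\sigma_k$ on which $(U_k,U_{k+1})=(f_k,f_{k+1})$. By (6),
$$A_k(\sigma_k)=A_{k+1}(\sigma_k),\qquad A_{r-1}(\sigma_{r-1})=\operatorname{av}\Psi(Pf).$$

Let $1\le k<r$, and let $e(x)$ be the value of $f_{k+1}-U_{k+1}$ along $\sigma_{k-1}$. Join $\sigma_{k-1}$ to $\sigma_k$ by the loops on which
$$U_k=f_k,\qquad U_{k+1}=f_{k+1}-(1-t)e,\qquad0\le t\le1.$$
Then $z_k\cdot\dot\sigma=0$, $z_{k+1}\cdot\dot\sigma=e$, and $z_k\cdot\sigma'=(1-t)e$. Consequently
$$(z_k\wedge z_{k+1})(\sigma'\wedge\dot\sigma)=(1-t)e^2\ge0.$$
By (5) and Lemma (3), $\dot A_k\ge0$. Thus $A_k(\sigma_k)\ge A_k(\sigma_{k-1})=A_{k-1}(\sigma_{k-1})$, and so
$$\operatorname{av}\Psi(Pf)\ge A_0(\sigma_0).$$
If $f=U_0(c,\cdot)$, all the loops are the same constant and equality holds.

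To identify $A_0(\sigma_0)$, use $(u,v)=(U_0,DU_0)$ as coordinates in the plane. Regard $D$ as the vector field of rotation, and put
$$\beta=\sum_{j=1}^rV_j\,dU_{j-1},\qquad H=\beta(D)-\Psi(U_r).$$
Then $d\beta=\rho\,dv\wedge du$, where $\rho=\omega_0/(z_0\wedge z_1)>0$. Define
$$\Pi=\int_0^v\rho\,dv,\qquad L=\Pi v-H.$$
The form $\beta-\Pi\,du$ is closed, hence exact. The loop $\zeta(x)=R_x\sigma_0(x)$ has coordinates $(f,f')$, so
$$A_0(\sigma_0)=\operatorname{av}[\beta(\zeta')-H(\zeta)]=\operatorname{av}L(f,f').$$

By (2), the derivative of $\beta$ under rotation is $d\Psi(U_r)-V_0\,du$. By Cartan's formula it also equals $d(\beta(D))+(D\Pi)\,du-v\,d\Pi$. Comparing the two gives
$$dL=\Pi\,dv+(D\Pi+V_0)\,du.$$
Hence $L_{vv}=\rho>0$, and (4.2) holds. Also $L(0,0)=0$.

Finally, replace $L$ by the average of the four functions $L(\pm u,\pm v)$. By (1.1) and the evenness of $\Psi$, the left side of (4.1) is the same for all four functions $\pm f(\pm x)$. Both $U_0$ and $V_0$ are odd and antiperiodic in $\theta$. So (4.1) and (4.2) are preserved. $\square$

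**(7) THEOREM.** *Assume Conditions* (1). *Let $g$ be a wave with bounded speed, and let $c\ge0$. Then, with $U=U_0(c,\cdot)$ and $V=V_0(c,\cdot)$,*
$$\operatorname{av}L(g,g')\ge\operatorname{av}\bigl[\Psi(PU)+V(g-U)\bigr].$$

PROOF. By symmetry it suffices to integrate over $[0,\pi/2]$. Evaluate $L$ and $L_v$ at $(U_0,DU_0)$, and put
$$I(c,\theta)=\int_0^cL_v\,\partial_cU_0\,dc,\qquad\Xi(c,\theta)=\int_0^cV_0\,\partial_cU_0\,dc.$$
By (4.2), $\partial_\theta I=L-\Xi$. Moreover $I=0$ at $\theta=0$, where $\partial_cU_0=0$. Likewise $I=0$ at $\theta=\pi/2$, where $DU_0=0$ and hence $L_v=0$.

By (3.4) we can write $g(\theta)=U_0(c(\theta),\theta)$, with $c(\theta)$ bounded and locally Lipschitz on $(0,\pi/2]$. Convexity in $v$ gives
$$L(g,g')\ge L+L_v\,\partial_cU_0\,c'(\theta)=\Xi(c(\theta),\theta)+\frac d{d\theta}I(c(\theta),\theta).$$
Thus $\int L(g,g')\ge\int\Xi(c(\theta),\theta)$, with equality when $c(\theta)$ is constant. Since $U_0$ and $V_0$ are nondecreasing in $c$,
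$$\Xi(c(\theta),\theta)\ge\Xi(c,\theta)+V(g-U).$$
Integrate, and use the equality case of (4.1). $\square$

## 4. Optimality of the Fourier basis

**A. The main theorem.** We return to period $2\pi$. For Young functions $\Phi,\Psi$, let
$$\Lambda_n(\Phi,\Psi)=\sup\operatorname{av}[\Phi(Kh)-\Psi(h)], \tag{1}$$
the supremum being over the $n$-waves $h$ with $\operatorname{av}\Psi(h)<\infty$.

**(2) THEOREM.** *Let $K$ be as in* (1.C.2), *and let $h\in L_1$.*

(2.1) *If $h\perp T_{n-1}$, then for all Young functions $\Phi,\Psi$,*
$$\operatorname{av}\Phi(Kh)\le\operatorname{av}\Psi(h)+\Lambda_n(\Phi,\Psi).$$

(2.2) *For arbitrary $h$ there is one polynomial $t\in T_{n-1}$ such that, for all Young functions $\Phi,\Psi$,*
$$\operatorname{av}\Phi(Kh-t)\le\operatorname{av}\Psi(h)+\Lambda_n(\Phi,\Psi).$$

*In neither statement can $\Lambda_n(\Phi,\Psi)$ be decreased for any pair $\Phi,\Psi$.*

PROOF. *Step 1: the regular case of* (2.1). Suppose that $h\not\equiv0$ is a trigonometric polynomial, that $b=0$ and the product in (1.C.2) is finite, and that both $\Phi$ and $\Psi$ satisfy (3.B.1.2). Stretch the variable and absorb a constant factor into the argument of $\Psi$. We may then write $h=Pf$, with $P$ as in (3.B.1.1) and $f$ as in Section 2.

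Let $g_m$ be given by Theorem (2.B.2), and write $E$ for the average over $m$. The wave $v_m=\Phi'(g_m)$ has speed $\Phi''(y)\gamma_m(y)$ at height $\Phi'(y)$, so Lemma (3.A.4) applies. Take $V_0=V^\varepsilon$, and put $V=V_0(c_m,\cdot)$, $U=U_0(c_m,\cdot)$. Using in turn (3.B.4.1), Theorem (2.B.2), Theorem (3.B.7) and Young's inequality, we get
$$\begin{aligned}\operatorname{av}\Psi(Pf)&\ge\operatorname{av}L(f,f')\ge E\operatorname{av}L(g_m,g_m')\\&\ge E\operatorname{av}[\Psi(PU)-VU+Vg_m]\\&\ge E\operatorname{av}[\Psi(PU)-\Phi(U)]+E\operatorname{av}[Vg_m-\Phi^*(V)].\end{aligned}$$
The first term in the last line is at least $-\Lambda_n$, because $PU$ is a wave. As $\varepsilon\to0$, the second tends to $E\operatorname{av}\Phi(g_m)=\operatorname{av}\Phi(f)$.

*Step 2: the general case of* (2.1). Fejér means preserve orthogonality to $T_{n-1}$ and do not increase $\operatorname{av}\Psi(h)$. By Fatou's lemma we may thus fix a trigonometric polynomial $h$. By monotone convergence we may assume that $\Phi$ is Lipschitz.

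Replacing $\Psi$ by $\Psi_\varepsilon\le\Psi$ increases $\Lambda_n$ by at most $O(\varepsilon)$. Indeed, if $g$ is an $n$-wave, then so is the pointwise minimizer $\tilde g$ in the definition of $\Psi_\varepsilon(g)$, and
$$\operatorname{av}[\Phi(Kg)-\Psi_\varepsilon(g)]\le\Lambda_n+C\|g-\tilde g\|_2-\|g-\tilde g\|_2^2/2\varepsilon.$$
Since $\Psi_\varepsilon'$ is Lipschitz, we can mollify $\Psi_\varepsilon$ and subtract the value at $0$, making a uniformly small change. Adding $\varepsilon u^2$ does not increase $\Lambda_n$, and changes $\operatorname{av}\Psi(h)$ by $\varepsilon\|h\|_2^2$. So we may assume (3.B.1.2) for $\Psi$.

The supremum (1) can now be restricted to a bounded set in $L_2$. It therefore changes arbitrarily little when we mollify $\Phi$, add a sufficiently small multiple of $u^2$ to it, and perturb the $\mu_k$ uniformly. Truncating the product in (1.C.2), and replacing $e^{-bk^2}$ by $(1+bk^2/j)^{-j}$ for large $j$, is such a perturbation. Step 1 now applies.

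*Step 3: proof of* (2.2). We first note that $\Lambda_n(\Psi^*,\Phi^*)\le\Lambda_n(\Phi,\Psi)$. For an $n$-wave $\phi$, the quantity $\operatorname{av}\Psi^*(K^*\phi)$ is the supremum of $\operatorname{av}[gK^*\phi-\Psi(g)]$ over bounded odd functions $g$ of $K^*\phi$. Each such $g$ is an $n$-wave, and $\operatorname{av}[gK^*\phi]\le\operatorname{av}[\Phi(Kg)+\Phi^*(\phi)]$.

Let $\Phi\not\equiv0$ be finite and $C^1$, and let $t$ minimize $\operatorname{av}\Phi(Kh-t)$. Then $\phi=\Phi'(Kh-t)$ is orthogonal to $T_{n-1}$. By Young's inequality and (2.1),
$$\begin{aligned}\operatorname{av}\Phi(Kh-t)&=\operatorname{av}[hK^*\phi-\Phi^*(\phi)]\\&\le\operatorname{av}[\Psi(h)+\Psi^*(K^*\phi)-\Phi^*(\phi)]\le\operatorname{av}\Psi(h)+\Lambda_n(\Phi,\Psi).\end{aligned}$$

Now take finitely many such pairs $(\Phi_i,\Psi_i)$ with finite right sides. The function $\Lambda_n$ is convex in the pair, so every convex combination of the desired inequalities is satisfied by some $t$. The left sides are convex and coercive in $t$. By the minimax theorem, one $t$ satisfies all the inequalities. Each defines a compact set of polynomials, so the finite intersection property gives one $t$ for all pairs with $\Phi\in C^1$. The envelopes $\Phi_\varepsilon$ and monotone convergence extend this to all $\Phi$.

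*Step 4: sharpness.* For (2.1) this is the definition of $\Lambda_n$. For (2.2), the operator
$$g\mapsto\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jg(\cdot+j\pi/n)$$
fixes $n$-waves, annihilates $T_{n-1}$, and does not increase $\operatorname{av}\Phi(g)$. Hence $t=0$ is best when $h$ is an $n$-wave. $\square$

**B. Sharp inequalities.** Put
$$\varphi_n=K(\operatorname{sgn}\sin nx),\qquad\lambda_n(p,q)=\sup\{\|Kh\|_q:h\text{ an }n\text{-wave},\ \|h\|_p\le1\}.$$
Say that an $n$-wave is *aligned* with a sinusoid $e$ of frequency $n$ if it is odd about the zeros of $e$ and its product with $e$ is nonnegative.

**(1) LEMMA.** *If $h$ is aligned with $e$, then $Kh$ is aligned with $Ke$. Hence, for every odd $n$-wave $h$,*
$$|Kh|\le|K(|h|\operatorname{sgn}\sin nx)|\le\|h\|_\infty|\varphi_n|.$$

PROOF. For $D^{-1}$, the primitive is monotone between consecutive zeros of $e$ and vanishes midway between them. For $(1-\alpha^2D^2)^{-1}$, use the maximum principle between consecutive zeros. The general case follows by composition and passage to the limit. The inequalities follow by linearity. $\square$

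**(2) COROLLARY.** *The polynomial $t$ of* (4.A.2.2) *satisfies*
$$\|Kh-t\|_q\le\lambda_n(p,q)\|h\|_p\qquad\text{for all }1\le q\le p\le\infty.$$
*If $\|h\|_\infty\le1$, it satisfies $\operatorname{av}\Phi(Kh-t)\le\operatorname{av}\Phi(\varphi_n)$ for every Young function $\Phi$. If $h\perp T_{n-1}$, both statements hold with $t=0$.*

PROOF. For $p<\infty$ and $0<a=\|h\|_p<\infty$, take $\Psi=|u/a|^p/p$ and $\Phi=|u/(a\lambda_n)|^q/q$. Then
$$\Lambda_n\le\sup_{y\ge0}(y^q/q-y^p/p)=1/q-1/p,$$
which gives the first statement. For $p=\infty$, let $\Psi$ be $0$ on $[-\|h\|_\infty,\|h\|_\infty]$ and infinite elsewhere, and use Lemma (1). $\square$

By the Hardy–Littlewood–Pólya principle [4], the second statement implies $\|Kh-t\|\le\|\varphi_n\|$ in every rearrangement-invariant Banach function norm.

**C. Comparison with other subspaces.** We consider two situations.

**(1) Conditions.** Either

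(1.1) $1\le q\le p<\infty$, $p>1$, $\Phi(u)=|u|^q$, and $e_n=\lambda_n(p,q)^q$; or

(1.2) $p=\infty$, $\Phi\not\equiv0$ is any finite Young function, and $e_n=\operatorname{av}\Phi(\varphi_n)$.

Corollary (4.B.2) shows that $e_m\ge e_n$ for $m\le n$.

Let $S$ count sign changes in a period. We use the variation diminishing property $S(Kh+c)\le S(h)$, where $c=0$ if $s=0$, and $\operatorname{av}h=0$ if $s\ge1$ (see [10, 13]). If $b>0$, $S(h)<\infty$, and $Kh+c\not\equiv0$ has a multiple zero, then the inequality is strict. This is Sturm's theorem for the heat equation [3].

**(2) LEMMA.** *Under Conditions* (1), *for each $\varepsilon>0$ there is an odd map $F$ from the sphere $S^{2n}$ into $W_p$, continuous in the uniform norm, with $\operatorname{av}\Phi(F)\ge e_n-\varepsilon$ everywhere.*

PROOF. Let $\mathcal B$ be the set of $h$ allowed in (1.C.3), with its compact weak-star topology. Put $\mathcal E(h)=\min_c\operatorname{av}\Phi(Kh+c)$. When $s=0$, all additive constants in this proof are to be taken as zero.

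It suffices to find an odd continuous map into $\{h\in\mathcal B:\mathcal E(h)\ge e_n-\varepsilon\}$, defined on $S^{2n}$ if $s=0$ and on $S^{2n-1}$ if $s\ge1$. In the second case, given such a map $h(\xi)$, use $F=\rho Kh(\xi)+c$ on the boundary of the cylinder $\{(\rho\xi,c):0\le\rho\le1,\ |c|\le R\}$, with $R$ large.

For this purpose we may assume $b>0$, since convolution with a narrow Gaussian maps $\mathcal B$ into itself and changes $e_n$ little. The functions $Kh$ are uniformly bounded, so we may also assume that $\Phi$ is $C^1$ and strictly convex. (If $q=1$, increase $q$ slightly.)

For $h\ne0$, let $f=Kh+c$ attain $\mathcal E(h)$, and put $\psi=K^*\Phi'(f)$. This function is analytic and not identically zero. Hence $g\mapsto\operatorname{av}[\psi g]$ has a unique maximizer on $\mathcal B$, of the form
$$\mathcal Nh=\kappa\,|\psi+c'|^{1/(p-1)}\operatorname{sgn}(\psi+c'),\qquad\kappa>0.$$
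The map $\mathcal N$ is odd, is continuous by uniqueness, and does not increase $S$. By convexity,
$$\mathcal E(\mathcal Nh)\ge\mathcal E(h)+\operatorname{av}[\psi(\mathcal Nh-h)]\ge\mathcal E(h),$$
and $\mathcal E(\mathcal Nh)=\mathcal E(h)$ only at a fixed point.

Start the iteration on the $L_p$ unit sphere of $T_n$, restricted to mean zero if $s\ge1$. Every limit point of an orbit is a nonzero fixed point with $S(f)\le2n$. We claim that such a fixed point has $\mathcal E(h)\ge e_n$. Granting this, the increasing open sets $\{\mathcal E\circ\mathcal N^j>e_n-\varepsilon\}$ cover the sphere, and some $\mathcal N^j$ is the required map.

To prove the claim, let $\tilde f(x)=\pm f(2x_0-x)$. It comes from a fixed point $\tilde h$ with the same $\kappa$. If $f\not\equiv\tilde f$, then
$$S(f-\tilde f)\le S(h-\tilde h)\le S(\psi+c'-\tilde\psi-\tilde c')\le S(\Phi'(f)-\Phi'(\tilde f))=S(f-\tilde f)<\infty.$$
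So $f-\tilde f$ has no multiple zero. It follows that $f$ is odd about each of its zeros and even about each of its critical points. If $f$ has a zero, it is therefore an aligned $m$-wave with $m\le n$. Then $c=c'=0$, and $h$ is an aligned $m$-wave too.

For $p=\infty$ this makes $h$ a square wave, so $\mathcal E(h)=e_m\ge e_n$.

For $p<\infty$, let $g$ be an $m$-wave aligned as $h$ is, with $g/h$ bounded. Lemma (4.B.1) and Jensen's inequality give
$$|Kg|^q\le|f|^{q-1}\operatorname{sgn}f\cdot K(h|g/h|^q).$$
The fixed point equation reads $K^*(|f|^{q-1}\operatorname{sgn}f)=\mathcal E(h)|h|^{p-1}\operatorname{sgn}h$. By Hölder's inequality,
$$\|Kg\|_q^q\le\mathcal E(h)\operatorname{av}[|h|^{p-q}|g|^q]\le\mathcal E(h)\|g\|_p^q.$$
By density and Lemma (4.B.1), $\mathcal E(h)\ge e_m\ge e_n$.

If $f$ has no zero, then $s=0$ and $K$ has a positive kernel. For $p=\infty$ we have $h=\pm1$, which maximizes $\mathcal E$. For $p<\infty$ the preceding calculation applies to every bounded $g$. Again $\mathcal E(h)\ge e_n$. $\square$

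**(3) THEOREM.** *Assume Conditions* (1). *For every subspace $\mathcal S\subset L_1$ of dimension at most $2n$,*
$$\sup_{f\in W_p}\ \inf_{g\in\mathcal S}\operatorname{av}\Phi(f-g)\ge e_n,\qquad\sup_{f\in W_p,\ f\perp\mathcal S}\operatorname{av}\Phi(f)\ge e_n.$$
*Both are equalities for $\mathcal S=T_{n-1}$.*

PROOF. Let $g_i$ be a basis of $\mathcal S$, and take $F$ from Lemma (2). The Borsuk–Ulam theorem, applied to the numbers $\operatorname{av}[Fg_i]$, gives the second inequality. Applied to $\operatorname{av}[\Phi_\eta'(F)g_i]$, it gives a point at which
$$\operatorname{av}\Phi(F-g)\ge\operatorname{av}\Phi_\eta(F-g)\ge\operatorname{av}\Phi_\eta(F)\qquad(g\in\mathcal S).$$
Since $\Phi_\eta\to\Phi$ uniformly on bounded sets, the first inequality follows. Corollary (4.B.2) gives the equalities. $\square$

## 5. Orthogonal-series estimators

Densities are now taken with respect to $dx/2\pi$. Fix $2\le p\le\infty$ and $M>0$, and let
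$$\mathcal F=\{f=1+Kh:\ \operatorname{av}h=0,\ \|h\|_p\le M,\ f\ge0\}.$$
Given independent observations $X_1,\dots,X_N$ from $f$, and orthonormal functions $v_1\equiv1,v_2,\dots,v_d$, form
$$\hat f=\sum_{k=1}^d\hat b_kv_k,\qquad\hat b_k=\frac1N\sum_{j=1}^Nv_k(X_j). \tag{1}$$
Write $\lambda_n=\lambda_n(p,2)$. By Parseval's identity, $\lambda_n\le|\mu_n|$. Let $n_0$ be the least $n$ such that
$$2M^2\sum_{k\ne0}\min(|\mu_k|,|\mu_n|)^2\le1. \tag{2}$$
The left side decreases to zero as $n$ grows.

**(3) THEOREM.** *Suppose $n\ge n_0$ and $d\le2n$. For every $N$, each estimator* (1) *has maximum integrated squared bias at least $M^2\lambda_n^2$ over $\mathcal F$, and*
$$\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\ge\frac{d-1}N+M^2\lambda_n^2.$$
*The Fourier estimator with $d=2n-1$ attains both bounds. Consequently, for all sufficiently large $N$, and for every $N$ if $n_0=1$, the minimax risk among all estimators* (1) *is*
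$$\min_{n\ge n_0}\Bigl\{\frac{2n-2}N+M^2\lambda_n^2\Bigr\}.$$

PROOF. Let $\mathcal S$ be the span of the $v_k$, and let $f_{\mathcal S}$ be the projection of $f$ on $\mathcal S$. The risk is
$$\frac1N\Bigl(\operatorname{av}\Bigl[f\sum_kv_k^2\Bigr]-\|f_{\mathcal S}\|_2^2\Bigr)+\|f-f_{\mathcal S}\|_2^2. \tag{4}$$
For the Fourier functions, $\sum v_k^2\equiv2n-1$ and $\|f_{\mathcal S}\|_2\ge1$. The upper bounds follow from Corollary (4.B.2).

For general $\mathcal S$, let $0<a<M\lambda_n$. Theorem (4.C.3) and scaling give $w=Kh\perp\mathcal S$ with $\|w\|_2=a$ and $\|h\|_p\le M$. Since $1\in\mathcal S$, we have $\operatorname{av}h=0$. The Fourier coefficients of $w$ satisfy
$$\sum_{k\ne0}\frac{|\hat w_k|^2}{\min(|\mu_k|,|\mu_n|)^2}\le\|h\|_2^2+\frac{a^2}{|\mu_n|^2}\le2M^2.$$
By (2) and the Cauchy–Schwarz inequality, $\|w\|_\infty\le1$. Thus both $1+w$ and $1-w$ belong to $\mathcal F$. Each has integrated squared bias $a^2$, and the average of their risks (4) is $(d-1)/N+a^2$. Let $a\uparrow M\lambda_n$.

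For the last statement, apply the lower bound with $n=\max(n_0,\lceil d/2\rceil)$. Estimators with $d\le2n_0-2$ have maximum risk at least $M^2\lambda_{n_0}^2$, while the stated minimum tends to zero. $\square$

*Discussion.* Take $K=D^{-2}$ and $p=\infty$, and rescale to $[0,1]$. For periodic densities with $|f''|\le M$, condition (2) holds whenever $M^2\le3\pi^4n^3$. The Fourier estimator with $2n-1$ terms then has maximum risk exactly
$$\frac{2n-2}N+\frac{M^2}{1920\,n^4},$$
and no estimator (1) with $2n-1$ or $2n$ terms does better. In this range, nonnegativity does not disturb the optimality asked about in [2, Section 3.D].

## 6. Summary and conclusions

For the operators (1.C.2), we have shown that the worst case for trigonometric approximation is an $n$-wave, whatever even convex loss and constraint are chosen. One polynomial meets all the resulting sharp bounds. Under Conditions (4.C.1), no subspace of the same dimension, or of one more, improves on the Fourier functions. The results apply equally to classes of finite smoothness, to functions analytic in a strip, and to Gaussian convolutions.

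The proof uses the symmetry of the kernel and its factorization into first-order operators. We have not treated asymmetric kernels, general cyclic variation diminishing kernels, or losses that are not even. Theorem (5.3) compares truncated series only, and makes no claim about weighted or nonlinear estimators.

## REFERENCES

[1] Akhiezer, N. I. (1956). *Theory of Approximation.* Ungar.

[2] Anderson, G. L. and de Figueiredo, R. J. P. (1980). An adaptive orthogonal-series estimator for probability density functions. *Ann. Statist.* **8** 347–376.

[3] Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

[4] Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators.* Academic Press.

[5] Buslaev, A. P. and Tikhomirov, V. M. (1990). Spectra of nonlinear differential equations and widths of Sobolev classes. *Mat. Sb.* **181** 1587–1606.

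[6] Fang, G. and Li, X. (2006). Comparison theorems of Kolmogorov type for classes defined by cyclic variation diminishing operators and their application. arXiv:math/0602251.

[7] Favard, J. (1937). Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques. *Bull. Sci. Math.* **61** 209–224, 243–256.

[8] Kolmogorov, A. N. (1936). Über die beste Annäherung von Funktionen einer gegebenen Funktionenklasse. *Ann. of Math.* **37** 107–110.

[9] Korneichuk, N. P. (1991). *Exact Constants in Approximation Theory.* Cambridge Univ. Press.

[10] Mairhuber, J. C., Schoenberg, I. J. and Williamson, R. E. (1959). On variation diminishing transformations on the circle. *Rend. Circ. Mat. Palermo* (2) **8** 241–270.

[11] Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* **2** 367–421.

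[12] Pinkus, A. (1979). On $n$-widths of periodic functions. *J. Analyse Math.* **35** 209–235.

[13] Pinkus, A. (1985). *$n$-Widths in Approximation Theory.* Springer.

[14] Taikov, L. V. (1967). On approximation in the mean of certain classes of periodic functions. *Trudy Mat. Inst. Steklov.* **88** 61–70.
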